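# Coherent Swap Regret When the Deviation Holds the Purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent swap regret lets a deviation apply a quantum channel to the state that a learner plays. The known $\widetilde O(\sqrt{dT})$ guarantee uses mixed states whose purifications are out of the deviation's reach. This paper determines how much has to be out of reach. The learner prepares a state $\omega_t$ of rank at most $k$ on a payoff register $A=\mathbb C^d$ and a workspace $E$ of its choice. It is charged the *purified swap regret*
$$
\operatorname{PReg}_T=\sup_{\Lambda:AE\to A}\ \sum_{t=1}^T\operatorname{Tr}\bigl[G_t\bigl(\Lambda(\omega_t)-\operatorname{Tr}_E\omega_t\bigr)\bigr].
$$
Thus only a $k$-dimensional part of the purification is hidden.

For payoff effects that are block diagonal with blocks of size $m$, the minimax value is
$$
\min\Bigl\{T,\ \sqrt{d\,(1+m/k^2)\,T}\Bigr\}
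$$
up to powers of $\log d$, for every horizon. When nothing is hidden, diagonal payoffs still cost $\sqrt{dT}$, but general payoffs cost $d\sqrt T$, however the learner purifies its states. Hidden dimension $\sqrt d$ is necessary and sufficient, up to logarithms, to close this gap.

The upper bound combines Choi mirror ascent with a continuous purification whose hidden part is always nearly maximally mixed. The lower bound constructs a measurement from the learner's own past states and uses it to run a classical swap-regret adversary with about $dm/k^2$ actions.

## 1. Introduction

Sarkar [15] gave an algorithm with regret $O(\sqrt{dT\log d})$ against all completely positive trace-preserving (CPTP) maps applied to the played states. Diagonal payoffs already force this rate up to logarithms. In that model, a $d$-dimensional quantum register is essentially no harder than $d$ classical actions.

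The algorithm plays mixed states. A player who prepares a mixed state with a circuit also produces a purification of it, and the purifying system stays in the player's laboratory. A local deviation could act on that system too. Once it does, quantum and classical payoffs have polynomially different regret rates.

### 1.1 The problem solved

Write the prepared state as a pure state on three systems: the payoff register $A$, a workspace $E$ that the deviation can use, and a hidden system $F$ that it cannot use. A state on $AE$ arises in this way with $\dim F=k$ exactly when its rank is at most $k$.

**Problem 1.1.** What is the minimax regret against all channels from $AE$ to $A$ when the learner may choose $E$ freely but may hide only $k$ dimensions?

For unrestricted payoffs the answer is $\widetilde\Theta(\min\{T,\sqrt{(d+d^2/k^2)T}\})$. Throughout, tildes suppress powers of $\log d$ only. For long horizons the two ends of the tradeoff are as follows.

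| | $k=1$ | $k\ge\sqrt d$ |
|---|---|---|
| diagonal payoffs | $\widetilde\Theta(\sqrt{dT})$ | $\widetilde\Theta(\sqrt{dT})$ |
| general payoffs | $\widetilde\Theta(d\sqrt T)$ | $\widetilde\Theta(\sqrt{dT})$ |

### 1.2 Why the workspace matters

It is not evident that $k=1$ allows sublinear regret. Without a workspace the learner plays a pure state on $A$. The adversary can then reward its orthogonal complement, and replacement by $I/d$ gains $(1-1/d)T$.

Entanglement with a workspace removes this attack, because it makes the state on $A$ mixed. It also gives the deviation more to read. For example, if the workspace reveals the round number, the deviation can play a best response in every round. The learner must therefore choose purifications that reveal as little as possible. It may choose them adaptively and in any dimension, and a lower bound has to cover all such choices.

### 1.3 Main contributions

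1. We give a deterministic learner whose joint state is always pure and whose regret is at most $2d\sqrt{2T\log d}$ (Corollary 3.3).
2. We construct a continuous purification in which a hidden system of dimension $k$ divides the effective dimension by $k^2$, up to a logarithm (Lemma 4.2 and Theorem 6.1).
3. We prove a lower bound that matches up to logarithms for every rank, block size and horizon (Theorems 6.2 and 6.3). It does not depend on $\dim E$, and it uses only measure-and-prepare deviations.

In particular, a register of $q$ qubits needs $q/2$ hidden qubits, up to an additive $O(\log q)$, to retain the classical rate.

### 1.4 Relation to prior work

The closest work is [15], which builds on the quantum $\Phi$-equilibria of Lin, Piliouras, Sim and Varvitsiotis [10]. Its model is the case $k\ge d$, and its lower bound is a diagonal embedding. We use its mirror inequality and a version of its Variance Collapse Lemma. Playing a fixed point of a learned deviation is a classical idea [2, 7], and Stoltz and Lugosi [16] apply it to continuous nonlinear deviations. We know of no earlier regret bound for deviations that act on a purification.

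Repeated games with limited classical randomness are studied in [4, 9]. Boes, Wilming, Gallego and Eisert [3] show that a quantum source of randomness of dimension $\sqrt d$ suffices for dephasing, which is a similar square root for a different task. Vlatakis-Gkaragkounis and Xiong [18] restrict a learner's updates to be channels. Here the updates are unrestricted.

Our purification combines the random entangled subspaces of Hayden, Leung and Winter [8] with the repeated truncation that Lyubarskii and Vershynin [11] use for Kashin representations.

The tree in the lower bound is a variant of the adversaries of Dagan, Daskalakis, Fishelson and Golowich [5] and of Peng and Rubinstein [14]. Daskalakis et al. [6] embed such a tree with random vectors, for deviations that are arbitrary functions of the strategy. Anagnostides et al. [1] prove a linear swap-regret lower bound by forcing diverse play and then exploiting it with noise, and our proof has the same two parts. The additional difficulty is that a single measurement must distinguish up to about $d^2$ actions, using purifications chosen by the learner.

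## 2. Preliminaries

All spaces are finite-dimensional, and $d\ge2$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Hilbert–Schmidt and operator norms, and $\langle X,Y\rangle=\operatorname{Tr}X^*Y$. We omit tensor factors of the identity. The letters $c,C$ denote positive universal constants.

We identify a matrix $X$ with the vector $|X\rangle\!\rangle=\sum_{ij}X_{ij}|i\rangle|j\rangle$. The first marginal of this vector is $XX^*$.

### 2.1 Purified swap regret

Let $m$ divide $d$, and write $A=\mathbb C^{d/m}\otimes\mathbb C^m$. An operator is *block diagonal* if it has the form $\sum_j|j\rangle\langle j|\otimes X_j$. The case $m=1$ gives diagonal operators, and $m=d$ gives all operators.

**Definition 2.1.** A *rank-$k$ learner* for horizon $T$ consists of a space $E$ and Borel maps that send $G_1,\dots,G_{t-1}$ to a state $\omega_t$ on $A\otimes E$ of rank at most $k$. With $\rho_t=\operatorname{Tr}_E\omega_t$, its purified swap regret is
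$$
\operatorname{PReg}_T=\sup_{\Lambda}\sum_{t=1}^T\operatorname{Tr}\bigl[G_t(\Lambda(\omega_t)-\rho_t)\bigr],
$$
where $\Lambda$ ranges over CPTP maps from $A\otimes E$ to $A$. We write $\mathfrak R_T(d,m,k)$ for the infimum over rank-$k$ learners of the supremum of $\operatorname{PReg}_T$ over block-diagonal effects $0\preceq G_t\preceq I$.

The learner is deterministic because any randomness that it conceals is already represented by the mixedness of $\omega_t$. As in [15], the deviation receives the prepared state but not the history of play.

### 2.2 Choi coordinates and quoted results

Let $\dim K=\nu$. Channels $\Lambda$ from $K$ to $A$ correspond to states $J_\Lambda$ on $A\otimes K$ with $\operatorname{Tr}_AJ_\Lambda=I/\nu$, through
$$
\operatorname{Tr}[G\Lambda(\omega)]=\langle \nu\,G\otimes\omega^{\mathsf T},J_\Lambda\rangle. \tag{1}
$$
We use three results from the literature. Below, $D(\cdot\|\cdot)$ is quantum relative entropy.

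**Mirror inequality** [15, Theorem 4.1]. Let $\mathcal C$ be a compact convex set of states, and let $J_1\in\mathcal C$ be positive definite. Suppose that $X_t\succeq0$, that $\eta\|X_t\|_\infty\le1$, and that
$$
J_{t+1}=\arg\max_{J\in\mathcal C}\{\eta\langle X_t,J\rangle-D(J\|J_t)\}. \tag{2}
$$
Then every $J\in\mathcal C$ satisfies
$$
\sum_t\langle X_t,J-J_t\rangle\le\frac{D(J\|J_1)}\eta+\eta\sum_t\langle X_t^2,J_t\rangle. \tag{3}
$$

**Unitary concentration** [12, Corollary 17]. If $U$ is Haar distributed on $\mathrm U(a)$ and $f$ is $\theta$-Lipschitz for $\|\cdot\|_2$, then for $x>0$,
$$
\Pr[f(U)\ge\mathbb Ef(U)+x]\le\exp\bigl(-ax^2/(12\theta^2)\bigr). \tag{4}
$$

**Classical lower bound** [5]. Every learner that plays distributions over $d$ actions, with payoffs in $[0,1]$, has worst-case swap regret at least
$$
c\min\{T,\sqrt{dT}\}/\log^6d. \tag{5}
$$

## 3. Algorithm: Choi descent on an encoded state

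The learner fixes in advance a rule for extending states from $A$ to $AE$.

**Definition 3.1.** An *encoding* is a continuous map $\iota$ from block-diagonal states on $A$ to states on $A\otimes E$ such that $\operatorname{Tr}_E\iota(\rho)=\rho$. It has *width* $\kappa$ if all its values are supported on one subspace $K$ and have operator norm at most $\kappa/\dim K$.

Put $\nu=\dim K$. Let $\mathcal C$ be the set of Choi states of channels from $K$ to $A$, and let $\mathcal P$ be the channel that erases the off-diagonal blocks.

**Encoded Choi descent.** Start from $J_1=I/(d\nu)$. In round $t$:

1. Let $\Lambda_t$ be the channel given by $J_t$.
2. Choose a block-diagonal state with $\rho_t=\mathcal P(\Lambda_t(\iota(\rho_t)))$.
3. Prepare $\omega_t=\iota(\rho_t)$ and receive $G_t$.
4. Apply (2) with $X_t=\nu\,G_t\otimes\omega_t^{\mathsf T}$.

The equation in step 2 is nonlinear, but it has a solution by Brouwer's theorem. Taking the lexicographically first solution makes the learner Borel.

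**Proposition 3.2.** For an encoding of width $\kappa$ and $\eta=\sqrt{2\log d/(\kappa T)}$, encoded Choi descent satisfies
$$
\operatorname{PReg}_T\le2\sqrt{2\kappa T\log d}.
$$

*Proof.* If $T<2\kappa\log d$, the bound exceeds $T$ and is trivial. Otherwise $\eta\le1/\kappa$.

Since $G_t$ is block diagonal, (1) and step 2 give $\langle X_t,J_t\rangle=\operatorname{Tr}G_t\rho_t$. Any comparator restricts to a channel on $K$, with some Choi state $J$. The regret against it is therefore $\sum_t\langle X_t,J-J_t\rangle$.

The width condition gives $0\preceq X_t\preceq\kappa I$, so
$$
\langle X_t^2,J_t\rangle\le\kappa\langle X_t,J_t\rangle\le\kappa .
$$
By the Araki–Lieb inequality, $J$ has entropy at least $\log\nu-\log d$. Hence $D(J\|J_1)\le2\log d$, and (3) bounds the regret by $(2\log d)/\eta+\eta\kappa T$. ∎

**Corollary 3.3 (Pure play).** $\mathfrak R_T(d,m,1)\le2\sqrt{2dmT\log d}$.

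*Proof.* Encode $\rho$ by the pure state $|\sqrt\rho\rangle\!\rangle$. Block-diagonal matrices form a space of dimension $dm$, so this encoding has width $dm$. ∎

## 4. A flat purification

Hiding a $k$-dimensional factor of the purifier can help in two ways. It divides $\dim K$ by $k$. If the hidden factor is nearly maximally mixed, it also divides $\|\iota(\rho)\|_\infty$ by $k$. The second saving is needed for every $\rho$, since the learner does not control where its fixed point lies. We first obtain it for half of the mass and then iterate.

**Lemma 4.1.** If $1\le k\le\sqrt m$, there are an integer $f\le Cm/k$ and an isometry $V:\mathbb C^m\to\mathbb C^f\otimes\mathbb C^k$ such that
$$
V^*(I\otimes Q)V\preceq I/2
$$
for every projection $Q$ on $\mathbb C^k$ of rank at most $k/4$.

*Proof.* Let $f=\lceil C_1m/k\rceil$, and let $V$ consist of $m$ columns of a Haar unitary of size $fk$. Fix $Q$ and a unit vector $x$. The function $\|(I\otimes Q)Vx\|$ is $1$-Lipschitz in the unitary and has mean at most $1/2$. By (4), it exceeds $0.6$ with probability at most $e^{-fk/1200}$.

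Take $1/20$-nets of the unit vectors and of the allowed projections, the latter in operator norm. There are $e^{O(m+k^2)}=e^{O(m)}$ pairs of net points. For large $C_1$, some $V$ satisfies the bound $0.6$ on all of them. It then satisfies the bound $0.7<1/\sqrt2$ for all $x$ and $Q$. ∎

**Lemma 4.2 (Flat purification).** Let $1\le k\le\sqrt m$ and $F=\mathbb C^k$. There are a space $E_0$ with $\dim E_0\le C(m/k)\log(2k)$ and a continuous map
$$
\rho\longmapsto\Psi(\rho)\in\mathbb C^m\otimes E_0\otimes F
$$
on the states of $\mathbb C^m$ such that $\Psi(\rho)$ purifies $\rho$ and its marginal on $F$ is at most $9I/k$.

*Proof.* Take $V$ from Lemma 4.1. Set $q=\lceil\log_2k\rceil$ and $\sigma_0=\rho$. Suppose that $\sigma_j\succeq0$ has been defined and that $\operatorname{Tr}\sigma_j\le2^{-j}$. Put
$$
\phi_j=(I\otimes V)|\sqrt{\sigma_j}\rangle\!\rangle ,
$$
and let $\zeta_j$ be the marginal of $\phi_j$ on $F$.

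For $j<q$, define
$$
\theta_j=2^{2-j}/k,\qquad \chi_j(x)=\sqrt{\theta_j/\max\{x,\theta_j\}},\qquad \psi_j=\chi_j(\zeta_j)\phi_j .
$$
The marginal of $\psi_j$ on $F$ is $\min\{\zeta_j,\theta_j\}\preceq\theta_jI$. Let $\sigma_{j+1}$ be the first marginal of $(I-\chi_j(\zeta_j)^2)^{1/2}\phi_j$. Then $\psi_j$ has first marginal $\sigma_j-\sigma_{j+1}$.

The spectral projection $Q$ of $\zeta_j$ for eigenvalues above $\theta_j$ has rank at most $k/4$. Consequently
$$
\operatorname{Tr}\sigma_{j+1}=\operatorname{Tr}(\zeta_j-\theta_j)_+\le\operatorname{Tr}Q\zeta_j\le\tfrac12\operatorname{Tr}\sigma_j ,
$$
and the induction continues. Finally put $\psi_q=\phi_q$. Its marginal on $F$ has trace at most $2^{-q}\le1/k$.

Let $E_0=\mathbb C^f\otimes\mathbb C^{q+1}$ and $\Psi(\rho)=\sum_{j=0}^q\psi_j\otimes|j\rangle$. The first marginals telescope to $\rho$. The marginal on $F$ has norm at most $\sum_{j<q}\theta_j+1/k\le9/k$. Every step is continuous in $\rho$. ∎

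## 5. Three estimates for the lower bound

### 5.1 A tree of payoffs

Consider a complete binary tree of depth $h\ge1$, and fix an integer $b\ge1$. Visiting a leaf takes $b$ rounds. To visit an internal node, first visit its left child. Then toss a fresh coin, which skips the right child with probability $1/(2h)$, and otherwise visit the right child.

Let $\tau$ be the duration of a visit to the root, and put $T'=2^hb$. Then $\tau\le T'$ and
$$
\mathbb E\tau=T'\bigl(1-\tfrac1{4h}\bigr)^h\ge\tfrac34T'.
$$
Let $I_v$ be the interval of rounds spent visiting $v$, which is empty if $v$ is never visited. In round $t\le\tau$, one node $v_{t,\ell}$ of each depth $\ell$ is being visited. It has payoff
$$
g_t(v_{t,\ell})=\alpha_\ell:=\frac12+\frac{\ell}{2h}.
$$
All other nodes have payoff zero, as does an additional action $\bot$.

**Lemma 5.1.** Let $w_t$ be random probability vectors on the nodes and $\bot$. Assume that the numbers $w_t(v_{t,\ell})$ are determined by the end of round $t$. Define
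$$
\Delta_v=\max_{\text{nodes }v'}\sum_{t\le\tau}w_t(v)\bigl(g_t(v')-g_t(v)\bigr).
$$
If $w_t(v_{t,h})\le\gamma$ for all $t\le\tau$, then
$$
\mathbb E\sum_v\Delta_v\ge\frac{(3/4-2\gamma)T'}{30h^3}.
$$

*Proof.* Every $\Delta_v$ is nonnegative. Put $x_v=\sum_{t\in I_v}w_t(v)$ and $x_\bot=0$. Swapping $v$ to the root gives $\Delta_v\ge\frac12\sum_{t\le\tau}w_t(v)-x_v$. Summing over all actions, we get
$$
\tau\le2\sum_v\Delta_v+2\sum_vx_v. \tag{6}
$$

For an internal node write $x_v=x^{\rm L}+x^{\rm R}$, according to which child is being visited. If the right child is skipped, swapping to the left child gains $x^{\rm L}/(2h)$. The coin is tossed after $x^{\rm L}$ is determined, so $\mathbb Ex^{\rm L}\le4h^2\,\mathbb E\Delta_v$.

Swapping to the right child gives $\Delta_v\ge x^{\rm R}/(2h)-x^{\rm L}$. Therefore
$$
\mathbb Ex_v\le(4h^2+2h+8h^3)\,\mathbb E\Delta_v\le14h^3\,\mathbb E\Delta_v .
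$$
The leaves contribute at most $\gamma T'$ to $\sum_vx_v$. Taking expectations in (6) proves the claim. ∎

### 5.2 A fresh projection needs a fresh purification

The next lemma concerns purifications of well-mixed states supported on a new random subspace. It says that all of them are almost orthogonal to any given space of moderate dimension. The size of the purifier plays no role.

**Lemma 5.2 (Fresh purification).** Let $0<\gamma<1$, $s>0$ and $N=\gamma^4as/100$. Let $\mathcal S$ be a linear space of matrices with $a$ rows and any fixed number of columns, with $\dim\mathcal S\le N$. Let $P$ be a Haar-random projection on $\mathbb C^a$ of rank $r\le\gamma^2a$.

With probability at least $1-e^{-5N}$, every matrix $\Phi$ satisfying
$$
P\Phi=\Phi,\qquad\|\Phi\|_2\le1,\qquad\|\Phi\|_\infty\le s^{-1/2} \tag{7}
$$
has an orthogonal projection onto $\mathcal S$ of Hilbert–Schmidt norm at most $6\gamma$.

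*Proof.* Fix $Y\in\mathcal S$ with $\|Y\|_2=1$, and put $\theta=1/(\gamma\sqrt s)$. Split its singular value decomposition as $Y=Y_1+Y_2$, where $Y_1$ contains the singular values above $\theta$. Then $\|Y_1\|_1\le1/\theta$. Every $\Phi$ satisfying (7) thus obeys
$$
|\langle Y,\Phi\rangle|\le\|Y_1\|_1\|\Phi\|_\infty+\|PY_2\|_2\le\gamma+\|PY_2\|_2 .
$$

Write $P=U^*P_0U$ with $U$ Haar distributed. The function $\|PY_2\|_2=\|P_0UY_2\|_2$ is $\theta$-Lipschitz in $U$, and its mean is at most $\sqrt{r/a}\le\gamma$. By (4), it exceeds $2\gamma$ with probability at most $e^{-100N/12}$.

The unit sphere of $\mathcal S$ has a $1/2$-net with at most $5^{2N}$ points. With probability at least $1-e^{-5N}$, the seminorm $Y\mapsto\sup_\Phi|\langle Y,\Phi\rangle|$ is at most $3\gamma$ on the whole net. It is then at most $6\gamma$ on the sphere. ∎

### 5.3 A martingale bound without ambient dimension

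The following is a form of the intrinsic-dimension bounds for matrix martingales [13, 17]. We include the short proof.

**Lemma 5.3.** Let $\varepsilon_1,\dots,\varepsilon_T$ be fresh uniform signs, and let $y_t$ be a Hermitian matrix determined before $\varepsilon_t$ is drawn. Suppose that $\Sigma=\sum_ty_t^2$ always satisfies $\Sigma\preceq I$ and $\operatorname{Tr}\Sigma\le\mu$. Then $Y=\sum_t\varepsilon_ty_t$ satisfies
$$
\bigl(\mathbb E\|Y\|_\infty^2\bigr)^{1/2}\le1+\log(4\mu+8).
$$

*Proof.* By Lieb's theorem, $M\mapsto\operatorname{Tr}e^{H+\log M}$ is concave on positive definite matrices for each Hermitian $H$. Together with $\log\cosh y\preceq y^2/2$, this gives $\mathbb E_\varepsilon\operatorname{Tr}e^{H+\varepsilon y-y^2/2}\le\operatorname{Tr}e^H$. Iterating yields $\mathbb E\operatorname{Tr}e^X\le\operatorname{Tr}I$ for $X=\pm Y-\Sigma/2$.

Let $\varphi(x)=e^x-1-x$. Since $\mathbb E\operatorname{Tr}X\ge-\mu/2$, we have $\mathbb E\operatorname{Tr}\varphi(X)\le\mu/2$. The scalar inequalities $\varphi\ge0$ and $e^x\le2\varphi(x)+2$ give $\mathbb Ee^{\lambda_{\max}(X)}\le\mu+2$. Using both signs,
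$$
\mathbb Ee^{\|Y\|_\infty}\le2\sqrt e\,(\mu+2)\le4\mu+8 .
$$
Finally, $\log^2$ is concave on $[e,\infty)$, so Jensen's inequality applied to $e^{1+\|Y\|_\infty}$ proves the claim. ∎

## 6. Optimal purified swap regret

Define the effective dimension
$$
d_{\rm eff}=d\,(1+m/k^2).
$$

**Theorem 6.1 (Upper bound).** With $k'=\min\{k,\lfloor\sqrt m\rfloor\}$,
$$
\mathfrak R_T(d,m,k)\le C\sqrt{d_{\rm eff}\,T\log d\,\log(2k')}.
$$

*Proof.* Apply Lemma 4.2 with $k'$. To the state $\rho=\sum_jp_j|j\rangle\langle j|\otimes\rho^{(j)}$, associate the vector
$$
\sum_j\sqrt{p_j}\,|j\rangle|j\rangle\Psi(\rho^{(j)}).
$$
It is continuous in $\rho$, because the $j$th term tends to zero with $p_j$. Let $E$ consist of the second label and $E_0$, and obtain $\iota(\rho)$ by tracing out $F$.

The state $\iota(\rho)$ has the same nonzero eigenvalues as the marginal on $F$. Its rank is therefore at most $k'$, and its norm is at most $9/k'$. It is supported on a fixed space of dimension $d\dim E_0$. The width is thus at most $C\,dm\log(2k')/k'^2$. Since $m/k'^2\le\max\{m/k^2,4\}$, Proposition 3.2 gives the result. ∎

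For the lower bound, put $L=\lceil2\log_2d\rceil$.

**Theorem 6.2 (Noncommutative lower bound).** There are universal constants $c,C_0>0$ such that, whenever $m\ge C_0L^{30}k^2$ and $T\ge1$,
$$
\mathfrak R_T(d,m,k)\ge cL^{-29}\min\Bigl\{T,\frac{\sqrt{dmT}}k\Bigr\}.
$$

The adversary adds strong noise to a weak tree payoff, in which each node is represented by a random projection. To avoid regret on the noise, the learner must stay close to a small subspace of $AE$. To earn the payoff of a new node, it must add directions to that subspace. A deviation can then identify the node that the learner is playing by measuring when its state entered the subspace.

*Proof.* Fix a rank-$k$ learner with worst-case regret $R$. We construct the payoffs randomly and adaptively. The learner is deterministic, so each realization is an admissible fixed sequence, on which its regret is at most $R$.

**Step 1: parameters.** Choose orthonormal vectors $|+\rangle,|-\rangle$ in the first block, and let $Z=|+\rangle\langle+|-|-\rangle\langle-|$. Against the effects $(I+\varepsilon_tZ)/2$ with uniform signs, the better of these two states gains $\frac12\mathbb E|\sum_t\varepsilon_t|\ge\sqrt{T/8}$ in expectation. Hence
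$$
\sqrt T\le3R. \tag{8}
$$
This settles the case $T=1$, so assume $T\ge2$. Set
$$
\gamma=10^{-4}L^{-4},\qquad a=\Bigl\lfloor\frac{m-2}{L+1}\Bigr\rfloor,\qquad r=\lfloor\gamma^2a\rfloor,\qquad s=\gamma r,\qquad N=\frac{\gamma^4as}{100}.
$$
If $C_0$ is large enough, then $r\ge1$ and $N\ge c\,m^2/L^{30}\ge k^2/\gamma$.

Let $n_0$ be the largest power of two not exceeding $\min\{T,N/k^2\}$. Let $n_1$ be the largest power of two not exceeding $\min\{d/m,T/n_0\}$. Write $n=n_0n_1=2^h$. Then
$$
k^2n\le d^2,\qquad1\le h\le L,\qquad n\ge cL^{-30}\min\{T,dm/k^2\}. \tag{9}
$$
Run the tree of Section 5.1 with depth $h$ and $b=\lfloor T/n\rfloor$, so that $T/2\le T'\le T$. Finally, put
$$
\lambda=b/\gamma,\qquad\delta=\frac{\gamma^2}{12L\sqrt\lambda}.
$$

We will prove that
$$
R\ge\frac{\delta T'}{100L^3}. \tag{10}
$$
Since $\delta T'=\gamma^{5/2}\sqrt{nT'}/(12L)$, inequalities (9) and (10) imply the theorem. In proving (10), we may assume that $R\le\delta T'$.

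**Step 2: the payoffs.** In each of the first $n_1$ blocks, choose $h+1$ mutually orthogonal subspaces of dimension $a$, all orthogonal to $|\pm\rangle$. Call them *cells*, and reserve one cell in each of these blocks for each depth.

Group the nodes of depth $\ell$ by their ancestor at depth $\min\{\ell,\log_2n_1\}$. There are at most $n_1$ groups, and we give each its own cell. Let $\Pi_v$ be the projection onto the cell of $v$. A cell is *active* while one of its nodes is being visited. Each group is a single node or lies in a subtree with $n_0$ leaves. So when the visit to $v$ begins, its cell has been active for at most $n_0b$ rounds.

At that moment, draw a fresh Haar-random projection $P_v$ of rank $r$ within the cell. For nodes that are never visited, choose $P_v$ arbitrarily with the same rank and cell.

In round $t\le\tau$, for $v=v_{t,\ell}$, put
$$
\omega_{t,\ell}=\Pi_v\omega_t\Pi_v,\qquad\rho_{t,\ell}=\Pi_v\rho_t\Pi_v .
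$$
Let $Q_{t,\ell}$ be the spectral projection of $\rho_{t,\ell}$, within the cell, for eigenvalues at most $1/s$. Its codimension in the cell is at most $s$. Draw a fresh uniform sign $\varepsilon_t$ and set
$$
H_t=\sum_{\ell=0}^h\alpha_\ell\,Q_{t,\ell}P_{v_{t,\ell}}Q_{t,\ell},\qquad G_t=\tfrac12(I+\varepsilon_tZ+\delta H_t).
$$
We have $0\preceq H_t\preceq I$ and $H_tZ=0$, so $G_t$ is a block-diagonal effect. After round $\tau$, use $G_t=I/2$, which contributes no regret. All sums over $t$ below run to $\tau$.

Let $\xi=\sum_t\varepsilon_t\operatorname{Tr}Z\rho_t$. It satisfies $\mathbb E\xi=0$ and $\mathbb E\xi^2\le T$.

**Step 3: the noise confines the learner.** Let $\widehat\omega_t=\sum_\ell\omega_{t,\ell}$, and let $\pi_t$ be its support projection. On $A\otimes E$ define
$$
B_t=\lambda\Bigl(\lambda I+\sum_{i\le t}\pi_i\Bigr)^{-1},\qquad S_t=I-B_t,\qquad u_t=\operatorname{Tr}B_t\widehat\omega_t .
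$$
The effect $S_t$ is a soft projection onto the directions that the learner has used often. It commutes with every $\Pi_v$.

We have $(I-X)^{-1}-I\succeq X$ for $0\preceq X\prec I$, and $I-(I+X)^{-1}\preceq X$ for $X\succeq0$. After congruence by $B_t^{1/2}$ and $B_{t-1}^{1/2}$ respectively, these inequalities give
$$
\lambda^{-1}B_t\pi_tB_t\ \preceq\ S_t-S_{t-1}\ \preceq\ \lambda^{-1}B_{t-1}\pi_tB_{t-1}. \tag{11}
$$
So each increment of $S_t$ is positive, has norm at most $1/\lambda$, and is supported on the active cells. Since $\omega_{t,\ell}$ has rank at most $k$, the increment has trace at most $k/\lambda$ on each active cell.

We claim that
$$
\mathbb E\sum_tu_t\le\gamma T'. \tag{12}
$$
Let $W=\sum_t\varepsilon_t\omega_t$. Consider the deviation that measures the positive spectral projection of $W$, prepares $|+\rangle$ on success, and prepares $|-\rangle$ otherwise. Its gain is at least $\frac12(\|W\|_1-\xi-\delta T')$, and this is at most $R$. By (8) and $R\le\delta T'$,
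$$
\bigl(\mathbb E\|W\|_1^2\bigr)^{1/2}\le2R+\sqrt T+\delta T'\le6\delta T'.
$$

Put $y_t=\lambda^{-1/2}B_t\pi_tB_t$ for $t\le\tau$, and $y_t=0$ afterwards. This matrix is determined before $\varepsilon_t$ is drawn. Since $0\preceq B_t\pi_tB_t\preceq I$, (11) gives $y_t^2\preceq S_t-S_{t-1}$. Therefore
$$
\sum_ty_t^2\preceq I,\qquad\operatorname{Tr}\sum_ty_t^2\le(h+1)kT'/\lambda=(h+1)\gamma kn\le d^2 .
$$
By Lemma 5.3, $Y=\sum_t\varepsilon_ty_t$ satisfies $(\mathbb E\|Y\|_\infty^2)^{1/2}\le2L$.

The operator $\widehat\omega_t$ is supported on $\pi_t$ and has trace at most one. Cauchy–Schwarz gives
$$
\sqrt\lambda\operatorname{Tr}y_t\omega_t=\sqrt\lambda\operatorname{Tr}y_t\widehat\omega_t=\operatorname{Tr}\bigl[(\pi_tB_t\pi_t)^2\widehat\omega_t\bigr]\ge u_t^2 .
$$
The cross terms in $\operatorname{Tr}YW$ have mean zero. Hence
$$
\mathbb E\sum_tu_t^2\le\sqrt\lambda\,\mathbb E\operatorname{Tr}YW\le\sqrt\lambda\cdot2L\cdot6\delta T'=\gamma^2T'.
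$$
Another application of Cauchy–Schwarz proves (12).

**Step 4: the measurement.** For a visited node write $I_v=(t_v^-,t_v^+]$, and set
$$
M_v=\Pi_v\bigl(S_{t_v^+}-S_{t_v^-}\bigr)\succeq0 .
$$
For the other nodes set $M_v=0$. Nodes that share a cell have disjoint intervals, so $\sum_vM_v\preceq I$. Complete these effects to a measurement with $M_\bot=I-\sum_vM_v$. Let $p_t(v)=\operatorname{Tr}M_v\omega_t$.

The probabilities of the nodes currently being visited depend on later rounds. For those nodes $v=v_{t,\ell}$, we use instead
$$
w_t(v)=\operatorname{Tr}\bigl[(S_t-S_{t_v^-})\,\omega_{t,\ell}\bigr].
$$
Keep $w_t(v)=p_t(v)$ for the other nodes, and assign the remaining mass to $\bot$. Since
$$
0\le p_t(v_{t,\ell})-w_t(v_{t,\ell})\le\operatorname{Tr}B_t\omega_{t,\ell},
$$
$w_t$ is a probability vector within total variation distance $u_t$ of $p_t$.

A leaf lasts for $b$ rounds, so $w_t(v_{t,h})\le b/\lambda=\gamma$. Lemma 5.1 now applies. It gives a map $\phi$ from actions to nodes, depending on the realization, such that
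$$
\mathbb E\sum_t\sum_vw_t(v)\bigl(g_t(\phi(v))-g_t(v)\bigr)\ge\frac{T'}{41L^3}. \tag{13}
$$

**Step 5: the learner earns little more than $w_t$ does.** Fix a visited node $v$ of depth $\ell$, and let $S=\Pi_vS_{t_v^-}$. By Steps 2 and 3,
$$
\operatorname{Tr}S\le kn_0b/\lambda=\gamma kn_0 .
$$
The eigenvectors of $S$ with eigenvalue above $\gamma$ therefore span a space of dimension at most $kn_0$. Let $\mathcal S_v$ be the tensor product of this space with $\mathbb C^k$. We view its elements as matrices whose $a$ rows are indexed by a basis of the cell.

The space $\mathcal S_v$ has dimension at most $k^2n_0\le N$, and it is determined before $P_v$ is drawn. Call $v$ *good* if the conclusion of Lemma 5.2 holds for $\mathcal S_v$ and $P_v$. Conditionally on the past, this fails with probability at most $e^{-5N}\le\gamma$.

Suppose that $v$ is good and $t\in I_v$. Purify $\omega_{t,\ell}$ using $\mathbb C^k$. The purification is a matrix $\Psi$ with $\Psi\Psi^*=\rho_{t,\ell}$. Write $Q=Q_{t,\ell}$ and $\Phi=P_vQ\Psi$. By the choice of $Q$, the matrix $\Phi$ satisfies (7). Splitting $\Phi$ along $\mathcal S_v$ and its orthogonal complement gives $\|S\Phi\|_2\le6\gamma+\gamma$, where $S$ acts on $\Phi$ as a vector.

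Since $Q$ commutes with $\rho_{t,\ell}$,
$$
z:=\operatorname{Tr}[QP_vQ\rho_t]=\|\Phi\|_2^2=\langle\Psi,\Phi\rangle .
$$
Inserting $I=S+(I-S)$ into the inner product, we obtain
$$
z\le\|S\Phi\|_2+\|(I-S)\Psi\|_2\sqrt z\le7\gamma+\tfrac12\operatorname{Tr}[(I-S)\omega_{t,\ell}]+\tfrac12z .
$$
Thus
$$
z\le w_t(v)+\operatorname{Tr}B_t\omega_{t,\ell}+14\gamma .
$$

For nodes that are not good, use $z\le1$. There are $2^\ell$ nodes of depth $\ell$, and each lasts at most $2^{h-\ell}b$ rounds. These nodes therefore contribute at most $\gamma T'$ per depth in expectation. Summing over rounds and depths, and using (12),
$$
\mathbb E\sum_t\operatorname{Tr}H_t\rho_t\le\mathbb E\sum_t\sum_vw_t(v)g_t(v)+(15h+16)\gamma T'. \tag{14}
$$

**Step 6: the deviation.** Define the channel
$$
\Lambda(X)=\sum_v\operatorname{Tr}(M_vX)\,P_{\phi(v)}/r,
$$
where the sum includes $\bot$. If $P$ has rank $r$ and $Q$ has codimension at most $s$ in the same cell, then
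$$
\operatorname{Tr}(QPQP)\ge r-2\operatorname{Tr}[(I-Q)P]\ge r-2s .
$$
It follows that $\operatorname{Tr}[H_tP_v/r]\ge g_t(v)-2\gamma$ for every node $v$. Replacing $p_t$ by $w_t$ costs at most $u_t$, so
$$
\operatorname{Tr}H_t\Lambda(\omega_t)\ge\sum_vw_t(v)g_t(\phi(v))-u_t-2\gamma .
$$
Combining this with (12), (13) and (14) yields
$$
\mathbb E\sum_t\operatorname{Tr}H_t\bigl(\Lambda(\omega_t)-\rho_t\bigr)\ge\frac{T'}{41L^3}-(15h+19)\gamma T'\ge\frac{T'}{50L^3}.
$$

The outputs of $\Lambda$ are orthogonal to $|\pm\rangle$, and $\mathbb E\xi=0$. The expected gain of $\Lambda$ on the effects $G_t$ is therefore $\delta/2$ times the left side. This proves (10). ∎

**Theorem 6.3 (Minimax rate).** For all $d\ge2$, all $m$ dividing $d$, and all $k,T\ge1$,
$$
\frac{c}{\log^{29}d}\,\min\bigl\{T,\sqrt{d_{\rm eff}T}\bigr\}\ \le\ \mathfrak R_T(d,m,k)\ \le\ \min\bigl\{T,\ C\sqrt{d_{\rm eff}T}\,\log d\bigr\}.
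$$

*Proof.* The upper bound follows from Theorem 6.1 and the trivial bound $T$.

If $m\ge C_0L^{30}k^2$, then $d_{\rm eff}\le2dm/k^2$, and Theorem 6.2 gives the lower bound.

Otherwise $d_{\rm eff}\le CL^{30}d$. Restrict the adversary to diagonal effects. The diagonal of $\rho_t$ then defines a classical learner. Every swap function is realized by a channel that discards $E$, measures $A$, and relabels the outcome. So (5) applies, and it gives the lower bound with $\log^{21}d$ in place of $\log^{29}d$. ∎

## 7. Learning equilibria with pure local states

Suppose that player $i$ has a register $A_i$ of dimension $d_i\ge2$ and a payoff effect $U_i$ on $\bigotimes_jA_j$. Call a state on $\bigotimes_j(A_j\otimes E_j)$ *$\epsilon$-workspace-proof* if no player $i$ gains more than $\epsilon$ by applying a channel from $A_iE_i$ to $A_i$. The marginal of such a state on the payoff registers is $\epsilon$-channel-proof in the sense of [15].

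**Corollary 7.1.** Let each player run the learner of Corollary 3.3 with $m=d_i$ and full-information feedback. If $T\ge8\max_id_i^2\log d_i/\epsilon^2$, then
$$
\bar\omega=\frac1T\sum_{t=1}^T\bigotimes_i\omega_{i,t}
$$
is $\epsilon$-workspace-proof. Every $\omega_{i,t}$ is pure.

*Proof.* Contracting $U_i$ with the other players' states in round $t$ gives an effect $G_{i,t}$ on $A_i$. By linearity, the gain of a local channel at $\bar\omega$ is its average regret on these effects. Corollary 3.3 bounds this by $2d_i\sqrt{2\log d_i/T}\le\epsilon$. ∎

## 8. Scope and future directions

The polynomial dependence on all four parameters is sharp. The logarithmic gap is large, and we have not tried to optimize it. With the present constants, the separation between diagonal and general payoffs is asymptotic in $d$.

The guarantees are information-theoretic. The algorithm solves a nonlinear fixed-point equation in each round, and we do not know whether the same regret can be attained in polynomial time.

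The hidden system is measured by its dimension. The upper bounds also hold when the rank constraint is relaxed to von Neumann entropy at most $\log k$. The lower bound uses rank in Steps 3 and 5, and its extension to an entropy constraint remains open.

## 9. Conclusion

The agreement between quantum and classical swap-regret rates depends on keeping part of the purification away from the deviation. With blocks of size $m$ and hidden dimension $k$, the effective number of actions is $d(1+m/k^2)$. A learner that hides nothing can still achieve sublinear regret by entangling its register with a workspace. Against general quantum payoffs, however, it then faces $d^2$ effective actions.
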